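# A Short Proof of Corrected Generalization Bounds for A Priori Constrained Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm P-MinCq of Bellet, Habrard, Morvant and Sebban is justified by two generalization bounds, one for each of the first two moments of the margin. They concern posteriors aligned on a prior, over auto-complemented voters that are bounded by $B$ and built from fewer than half of the training examples. In this paper, we derive bounds for both moments from one short argument, which uses only Jensen's inequality, Markov's inequality and a few lines of calculus. The original statement is false for large $B$, so we prove a corrected one. It holds for every $B$ and is strictly tighter than the original statement applied to voters normalized to $[-1,1]$. It gives the first-moment bound as printed for $B\le 2$, which we show is exactly its range of validity. It gives the second-moment bound as printed for $B\le\sqrt2$. We show that the latter fails for $B>9/5$, and leave the values in between undecided.

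**Keywords** Ensemble learning · Weighted majority vote · PAC-Bayesian bounds · Sample compression

## 1 Introduction

A weighted majority vote predicts with the sign of a weighted average of voters. Its risk is controlled by the first two moments of its margin, through the $C$-bound (Lacasse et al., 2007), and the algorithm MinCq (Laviolette et al., 2011) chooses the weights by minimizing an empirical version of this bound. Bellet et al. (2014) introduced P-MinCq, in which the weights are *aligned* on an arbitrary prior: the total weight of a voter and its opposite is fixed in advance. Their main theorem (Theorem 3) asserts that the empirical moments are then close to the true ones, even when each voter is built from some of the training examples.

Their proof belongs to the PAC-Bayesian theory of sample compression (Laviolette and Marchand, 2007; Germain et al., 2011). It estimates the exponential moment of a *squared* deviation. The square is expanded to isolate the bias due to the reused examples, the cross term is bounded, and the remainder is handled by Pinsker's inequality and an estimate of Maurer (2004). All of this is done once for each moment. The closest other treatment that we know of is that of Germain et al. (2015, Sections 6 and 7), which follows the same route for voters with values in $[-1,1]$.

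In this paper, we work with the deviation itself rather than its square. The exponential moment then factorizes over the unused examples, and one elementary lemma serves for both moments. The resulting bounds have no $\ln\sqrt m$ term, where $m$ is the sample size, and for normalized voters their compression term is half the original one.

We also correct the statement. The printed inequalities are not homogeneous in the bound $B$ on the voters, and a simple example violates the first for every $B>2$ and the second for every $B>9/5$. The theorem therefore cannot be proved as printed for all $B$. Our bounds are homogeneous and hold for all $B$ under the original assumptions. They imply the printed ones for $B\le2$ and $B\le\sqrt2$, respectively.

Several ingredients are borrowed. The fact that alignment lets one replace the posterior by the prior in a sign-invariant quantity is due to Laviolette et al. (2011) and Germain et al. (2011). Writing the second moment as an average over pairs of voters goes back to Lacasse et al. (2007). Conditioning on the compression sequence is the basic device of sample compression (Floyd and Warmuth, 1995), and linear exponents are standard in PAC-Bayesian theory (Catoni, 2007; Alquier et al., 2016). Our contribution is to combine them through Lemma 1, which adapts the proof of Hoeffding's lemma (Hoeffding, 1963) to sums in which some terms are arbitrary.

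Section 2 gives the setting and the original statement. Section 3 presents our theorem, and Section 4 compares it with the printed inequalities. We conclude in Section 5. The complete proof of the theorem occupies Appendices A.1 and A.2.

## 2 Notations and Background

### 2.1 Preliminaries

Let $D$ be a distribution over $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{-1,+1\}$, and let $S=(z_1,\dots,z_m)\sim D^m$ be the training sample, with $z_i=(x_i,y_i)$. For $B>0$, a *$B$-bounded voter* is a function $h:\mathcal X\to[-B,B]$. All functions and probability kernels are assumed measurable.

**Definition 1** For a distribution $Q$ over voters, the *$Q$-margin* is $\mathcal M_Q(x,y)=y\,\mathbb E_{h\sim Q}\,h(x)$. Its first two moments are

$$\mathcal M^D_Q=\mathop{\mathbb E}_{z\sim D}\mathcal M_Q(z),\qquad \mathcal M^D_{Q^2}=\mathop{\mathbb E}_{z\sim D}\mathcal M_Q(z)^2 .$$

The empirical moments $\mathcal M^S_Q$ and $\mathcal M^S_{Q^2}$ are the corresponding averages over all $m$ examples of $S$.

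### 2.2 Sample compression and aligned distributions

A sample-compressed voter is described by three objects:

- a vector $\mathbf j$ of indices in $\{1,\dots,m\}$, which selects the *compression sequence* $S_{\mathbf j}$;
- a *message* $\sigma$, taken in a set that may depend on $S_{\mathbf j}$;
- a sign.

A fixed reconstruction function maps $S_{\mathbf j}$, $\sigma$ and the sign to a voter $h^{(\sigma,\pm)}_{S_{\mathbf j}}$. We identify voters with their descriptions and write $\mathcal H^S$ for their set. This set is *auto-complemented*, which means that $h^{(\sigma,-)}_{S_{\mathbf j}}=-h^{(\sigma,+)}_{S_{\mathbf j}}$. It has *compression size at most $\lambda$* if every $\mathbf j$ has at most $\lambda$ entries. Bellet et al. (2014) write $|\mathbf j^{\max}|$ for $\lambda$.

A *prior* $P$ draws $\mathbf j$ from a distribution that does not depend on $S$. It then draws the message and the sign from a distribution that depends on the sample only through $S_{\mathbf j}$.

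**Definition 2** A distribution $Q$ on $\mathcal H^S$ is *$P$-aligned* if the pair $(\mathbf j,\sigma)$ has the same law under $Q$ as under $P$. In terms of weights or densities,

$$Q\big(h^{(\sigma,+)}_{S_{\mathbf j}}\big)+Q\big(h^{(\sigma,-)}_{S_{\mathbf j}}\big)=P\big(h^{(\sigma,+)}_{S_{\mathbf j}}\big)+P\big(h^{(\sigma,-)}_{S_{\mathbf j}}\big).$$

The learner thus chooses only the conditional law of the sign, and may use the whole sample to do so.

### 2.3 The original bounds

In this setting, Theorem 3 of Bellet et al. (2014) asserts that for $m\ge8$, $\lambda<m/2$ and $\delta\in(0,1]$, each of the following holds with probability at least $1-\delta$ for all $P$-aligned $Q$:

$$\big|\mathcal M^D_Q-\mathcal M^S_Q\big|\le\frac{2B\sqrt{\frac{\lambda}{B}+\ln\frac{2\sqrt m}{\delta}}}{\sqrt{2(m-\lambda)}},\tag{1}$$

$$\big|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}\big|\le\frac{2B^2\sqrt{\frac{2\lambda}{B^2}+\ln\frac{2\sqrt m}{\delta}}}{\sqrt{2(m-2\lambda)}}.\tag{2}$$

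## 3 Generalization Guarantees under Sample Compression

### 3.1 Main result

**Theorem 1** *Let $D$ be a distribution over $\mathcal X\times\mathcal Y$, and let $\mathcal H^S$ be an auto-complemented set of $B$-bounded voters of compression size at most $\lambda<m/2$. Let $P$ be a prior and $\delta\in(0,1]$. Then each of the following inequalities holds with probability at least $1-\delta$ over $S\sim D^m$, simultaneously for all $P$-aligned distributions $Q$:*

$$\big|\mathcal M^D_Q-\mathcal M^S_Q\big|\le B\sqrt{\frac{\lambda+2\ln\frac2\delta}{m-\lambda}},\tag{3}$$

$$\big|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}\big|\le B^2\sqrt{\frac{2\lambda+2\ln\frac2\delta}{m-2\lambda}}.\tag{4}$$

*Proof* See Appendix A.2.

The assumption $m\ge8$ is not needed. For data-independent voters ($\lambda=0$), we obtain the bounds of Laviolette et al. (2011) without the factor $\sqrt m$ in the logarithm.

### 3.2 Comparison with earlier proofs

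The argument is as follows. The absolute deviation of a voter, or of a product of two voters, does not depend on the signs, so its exponential can be averaged under $P$ instead of $Q$. Under $P$, the deviation is an average of $m$ bounded terms. All but $\lambda$ of them, or all but $2\lambda$ for a product, are conditionally independent and centered. Lemma 1 bounds the exponential moment of such an average, and Markov's inequality finishes the proof.

There is thus no square to expand and no cross term to control. The binary relative entropy, Pinsker's inequality and Maurer's estimate all disappear, and no other concentration result is quoted in their place.

## 4 Dependence on the Range of the Voters

### 4.1 Recovering the original bounds

Let $r=1$ for the first moment and $r=2$ for the second. The right-hand sides of (1) and (2) can be written as

$$B^r\sqrt{\frac{\frac{2}{B^r}\,r\lambda+\ln m+2\ln\frac2\delta}{m-r\lambda}}.\tag{5}$$

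**Corollary 1** *Under the assumptions of Theorem 1, the guarantee (1) holds whenever $B\le2$, and the guarantee (2) holds whenever $B\le\sqrt2$. For larger $B$, the guarantee on the $r$-th moment holds whenever $r\lambda(1-2/B^r)\le\ln m$.*

*Proof* In each case $r\lambda\le\frac{2}{B^r}r\lambda+\ln m$, so the bound of Theorem 1 is at most (5). ∎

Bellet et al. (2014) point out that $B$ can be controlled by normalizing the voters. Applying their statement to the voters $h/B$ and scaling back gives (5) with $2r\lambda$ in place of $\frac{2}{B^r}r\lambda$. Theorem 1 is strictly stronger than this version for every $B$.

### 4.2 Limitations of the original bounds

Some restriction is necessary in Corollary 1.

**Proposition 1** *Let $\delta\in(0,1)$. For every $B>2$, there is an instance satisfying the assumptions of Section 2.3 in which (1) is violated with probability one. The same is true of (2) for every $B>9/5$. Moreover, the term $\lambda$ in the numerator of (3) cannot be replaced by $c\lambda$ for any constant $c<1$.*

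*Proof* See Appendix A.3.

The error in the original proof lies in the cross term (Bellet et al., 2014, Appendix A.4). For the first moment, its two factors are bounded there by $B|\mathbf j|/m$ and $1$, whereas the valid bounds are $2B|\mathbf j|/m$ and $2B$. The same step recurs for the second moment.

## 5 Conclusion and Future Research

We have given a short and self-contained proof of generalization bounds for the two moments used by P-MinCq, for aligned posteriors over bounded voters of compression size below $m/2$. These bounds correct the dependence on $B$ in the original statement and sharpen it for normalized voters.

The printed first-moment bound is valid exactly for $B\le2$. We have not decided whether the printed second-moment bound is valid for $\sqrt2<B\le9/5$, although (4) applies in that range too. Our proof uses only that a product of two voters is bounded. Exploiting the fact that the squared margin is nonnegative might lead to the optimal constant in (4).

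## A Appendices

### A.1 Tools

Apart from the inequalities of Jensen and Markov, we need only the following lemma.

**Lemma 1** *Let $m=n+k$ with $n\ge1$ and $k\ge0$. Let $Z_1,\dots,Z_m$ be random variables in $[-1,1]$, of which $Z_1,\dots,Z_n$ are independent with mean $\mu$ and the other $k$ are arbitrary. Then $\Delta=\frac1m\sum_{i=1}^mZ_i-\mu$ satisfies, for every real $t$,*

$$\mathbb E\,e^{t\Delta}\le\exp\Big(\frac k2+\frac{t^2}{2n}\Big).$$

*Proof* Changing all signs if necessary, assume $t\ge0$. Put $U_i=\frac{1-Z_i}2\in[0,1]$, $p=\frac{1-\mu}2$ and $s=\frac{2t}m$. Dropping the last $k$ variables gives

$$t\Delta=mps-s\sum_{i\le m}U_i\le mps-s\sum_{i\le n}U_i .$$

For $i\le n$, convexity gives $\mathbb E\,e^{-sU_i}\le1-p+pe^{-s}$. Write this quantity as $e^{-v(s)}$. By independence, it suffices to show that

$$mps-nv(s)\le\frac k2+\frac{m^2s^2}{8n}.\tag{6}$$

We have $v(0)=0$, $v'(0)=p$, $v'=1-(1-p)e^{v}$ and $v''=-v'(1-v')$. Hence

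$$(kv-nv')'=v'(m-nv')\le\frac{m^2}{4n}.$$

Also, $(1-v)e^v\le1$ gives $(1-v)v'\ge p-v$. Integrating the last display from $0$ to $s$, and then using this inequality, we get

$$mp-nv'\le k(p-v)+\frac{m^2s}{4n}\le k(1-v)v'+\frac{m^2s}{4n}.$$

A second integration yields $mps-nv\le k\big(v-\frac{v^2}2\big)+\frac{m^2s^2}{8n}$. Since $v-\frac{v^2}2\le\frac12$, this proves (6). ∎

*Remark* If one accepts $k$ in place of $k/2$, which suffices for (1) and (2) when $B\le1$, the lemma follows in one line from Hoeffding's lemma. The latter states that $\mathbb E\,e^{u(Z-\mathbb EZ)}\le e^{u^2/2}$ for $Z\in[-1,1]$ and real $u$. It gives

$$\ln\mathbb E\,e^{t\Delta}\le\frac{2k|t|}m+\frac{nt^2}{2m^2}\le k+\frac{(m+k)t^2}{2m^2}\le k+\frac{t^2}{2n},$$

because $2|t|/m\le1+t^2/m^2$ and $(m+k)n\le m^2$.

### A.2 Proof of Theorem 1

Inequalities (3) and (4) are homogeneous in $B$, so we divide the voters by $B$ and assume $B=1$. Fix $r\in\{1,2\}$, and set

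$$k=r\lambda,\qquad n=m-k\ge1,\qquad t=\sqrt{n\big(k+2\ln\tfrac2\delta\big)}.$$

For a tuple of voters $\mathbf h=(h_1,\dots,h_r)$, define

$$f_{\mathbf h}(x,y)=\prod_{l=1}^r y\,h_l(x)\in[-1,1],\qquad \Delta(\mathbf h)=\frac1m\sum_{i=1}^mf_{\mathbf h}(z_i)-\mathop{\mathbb E}_{z\sim D}f_{\mathbf h}(z).$$

Since $\mathcal M_Q(z)^r=\mathbb E_{\mathbf h\sim Q^r}f_{\mathbf h}(z)$, the empirical $r$-th moment minus the true one equals $\Delta_Q=\mathbb E_{\mathbf h\sim Q^r}\Delta(\mathbf h)$. We must show that, with probability at least $1-\delta$, every $P$-aligned $Q$ satisfies $|\Delta_Q|\le t/n$.

**From the posterior to the prior.** The value $|\Delta(\mathbf h)|$ does not depend on the signs of $h_1,\dots,h_r$. By Jensen's inequality and Definition 2, for every $S$ and every $P$-aligned $Q$,

$$e^{t|\Delta_Q|}\le\mathop{\mathbb E}_{\mathbf h\sim Q^r}e^{t|\Delta(\mathbf h)|}=\mathop{\mathbb E}_{\mathbf h\sim P^r}e^{t|\Delta(\mathbf h)|}=:X_P.\tag{7}$$

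**The expectation under the prior.** By the definition of a prior, the pair $(S,\mathbf h)$ with $\mathbf h\sim P^r$ can be drawn in the following order: the $r$ index vectors, the at most $k$ examples that they select, the messages and signs, and finally the other examples. Condition on everything drawn before the last stage. Then $f_{\mathbf h}$ is a fixed function, and at least $n$ of the examples are independent with law $D$.

After reordering, Lemma 1 applies conditionally to the variables $Z_i=f_{\mathbf h}(z_i)$, at $t$ and at $-t$. Using $e^{|u|}\le e^u+e^{-u}$ and then the value of $t$, we obtain

$$\mathop{\mathbb E}_{S\sim D^m}X_P\le2\exp\Big(\frac k2+\frac{t^2}{2n}\Big)=\delta\,e^{t^2/n}.$$

**Conclusion.** By Markov's inequality, $X_P\le e^{t^2/n}$ with probability at least $1-\delta$. This event does not involve $Q$, and on it (7) gives $|\Delta_Q|\le t/n$ for all $P$-aligned $Q$. This is (3) for $r=1$ and (4) for $r=2$. ∎

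### A.3 Proof of Proposition 1

Under $D$, let $x$ be uniform on $[0,1]$ and let $y=+1$. We use a single message. The voter $h^+_{S_{\mathbf j}}$ equals $-B$ at the inputs occurring in $S_{\mathbf j}$ and $B$ elsewhere, and $h^-_{S_{\mathbf j}}=-h^+_{S_{\mathbf j}}$. The prior $P$ draws $\mathbf j$ uniformly among the increasing vectors of length $\lambda$, and draws the sign uniformly. The posterior $Q$ draws $\mathbf j$ in the same way and always takes the sign $+$, so it is $P$-aligned.

Almost surely the inputs $x_1,\dots,x_m$ are distinct. Each index belongs to $\mathbf j$ with probability $\lambda/m$, so the $Q$-margin equals $B(1-2\lambda/m)$ at every training example. It equals $B$ at $D$-almost every example. Therefore, almost surely,

$$\mathcal M^D_Q-\mathcal M^S_Q=\frac{2\lambda}{m}B,\qquad \mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}=\Big[1-\Big(1-\frac{2\lambda}m\Big)^2\Big]B^2.$$

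**First moment.** Take $m=2\lambda+1$ and let $\lambda\to\infty$. The deviation tends to $B$. By (5), the right-hand side of (1) tends to $B\sqrt{2/B}$, which is smaller than $B$ when $B>2$. Likewise, with $c\lambda$ in its numerator and $0\le c<1$, the right-hand side of (3) would tend to $B\sqrt c<B$.

**Second moment.** Take $m=6\lambda$ and let $\lambda\to\infty$. The deviation equals $\frac59B^2$. By (5), the right-hand side of (2) tends to $B$, which is smaller than $\frac59B^2$ when $B>9/5$.

In each case, the inequality is violated almost surely once $\lambda$ is large enough. ∎
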